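# Limits of Conic Geometry for Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lin and Kifer showed that optimal private algorithms have a simple geometry when privacy is a conic constraint on the rows of an algorithm's matrix. We determine how far this approach extends to $\epsilon$-local differential privacy with $n$ users and unrestricted interaction. In the worst case over finite record sets and normalized branching utility measures, the smallest cone that admits all local protocols overestimates optimal utility by $(1+e^\epsilon)^{n-1}$, up to a factor $O((1+\epsilon)n^4)$. No other cone does better. For independent records and fixed $\epsilon$, the privacy parameter that a protocol needs to imitate the conic algorithms is $\exp((c(\epsilon)+o(1))n)$ in the worst case, where $c(\epsilon)$ is the information capacity of one user. For i.i.d. samples and $\epsilon\le1$, the worst-case number of users needed is $\exp(\Theta(\epsilon^2n))$, up to polynomial factors. The examples are probabilistic constructions, and the last two use exponentially long records.

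## 1 Introduction

A randomized algorithm can be viewed as a matrix with one row per output and one column per dataset. Lin and Kifer [1] call a privacy definition *conic* if it only requires each row to lie in a fixed cone. For such definitions, on finite domains and under three utility axioms, they prove that some optimal algorithm has linearly independent rows on the boundary of the cone. Mechanism design then amounts to choosing boundary vectors that add up to the all-ones vector.

The local model [2], in which users keep their records and exchange randomized messages, is a natural place to try this next. Local protocols are closed under post-processing and random choice, and they bound leakage with probability one. Their rows generate a simple cone. If a set of vectors from this cone adds up to the all-ones vector, can a protocol obtain comparable utility?

We show that it may not, and we measure the shortfall in three ways. Each result is a worst case over finite record sets. Each lower bound allows any number of rounds.

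- **Utility.** With the same $n$ and $\epsilon$, the largest ratio between the conic and local optima of a normalized branching measure lies between $(1+e^\epsilon)^{n-1}/(900(\epsilon+3)n^4)$ and $(1+e^\epsilon)^{n-1}$. For fixed $\epsilon$, records of polynomial length attain the lower bound (Theorem 5.1).
- **Privacy.** Suppose records are independent and $\epsilon$ is fixed. To imitate conic algorithms with vanishing average error, protocols need a parameter $\epsilon'$ with $\ln\epsilon'=nc(\epsilon)\pm O(\sqrt{n\log n})$, and this suffices. Here $c(\epsilon)=\kappa-1-\ln\kappa$ and $\kappa=\epsilon/(1-e^{-\epsilon})$ (Theorem 6.2).
- **Samples.** For i.i.d. records and $\epsilon\le1$, protocols can need $\exp(\Omega(\epsilon^2n))$ users to do what a conic algorithm does with $n$. They never need more than $e^{\epsilon^2n}\,\mathrm{poly}(n)$ for constant simulation error (Theorem 7.1).

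The cone generated by the rows of a privacy definition was introduced in [3]. For one user it describes local privacy exactly, which underlies the structure theorems of [4], [5]. It is also exact for any number of users holding one bit each, where randomized response dominates every protocol [6]. We know of no earlier estimate of its error in general. Joseph, Mao and Roth [7] separated sequential from fully interactive protocols exponentially. Our separations lie one level higher, above full interaction.

Related relaxations appear in other fields. For two parties without privacy, algorithms with product rows are the pseudotranscripts of [8], which characterize the partition bound. Anshu et al. [9] separated that bound from randomized communication by a nearly quadratic gap. In quantum information, Bennett et al. [10] separated product measurements from local ones. We borrow their idea of stopping a protocol when a posterior first crosses a threshold.

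Section 2 fixes notation, and Section 3 describes the local privacy cone. Section 4 constructs the algorithm used in all three examples and proves the lemma that limits protocols. Sections 5, 6 and 7 treat utility, privacy and samples.

## 2 Notation and Terminology

There are $n\ge2$ users. User $i$ holds a record $D_i$ from a finite set $\mathcal T$, so the set of datasets is $\mathbb I=\mathcal T^n$. Logarithms are natural. For $\epsilon>0$ we write
$$u=e^\epsilon,\qquad \tau=\frac{u-1}{u+1}.$$
An algorithm $\mathfrak M$ has countable range. Its *row* for output $\omega$ is the vector $P(\mathfrak M(\cdot)=\omega)\in\mathbb R^{\mathbb I}_{\ge0}$. The rows add up to $\vec1$.

**Definition 2.1** (Conic Definition [1]). *A privacy cone is a closed convex cone in $\mathbb R_{\ge0}^{\mathbb I}$ that contains $\vec1$. Its conic definition is the set of algorithms with all rows in the cone.*

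**Definition 2.2** (Normalized Branching Measure [1]). *This is a utility measure $\mu(\mathfrak M)=\sum_\omega g(P(\mathfrak M(\cdot)=\omega))$, where $g$ is continuous, nonnegative, positively homogeneous and subadditive, and $g(\vec1)=0$.*

The branching measures of [1] have this form after a constant is subtracted. Post-processing cannot increase $\mu$. We write $\mathrm{opt}_\mu(\mathfrak{Priv})$ for the supremum of $\mu$ over a set $\mathfrak{Priv}$ of algorithms.

**Definition 2.3** (Local Protocol). *A protocol is a countable rooted tree. Each internal node belongs to a user, who picks a child with probabilities depending on the node and her record. With probability one the walk ends at a leaf $\Pi$, the transcript. The protocol is $\epsilon$-local if replacing one record changes the probability of each leaf by a factor of at most $e^\epsilon$. The set $\mathfrak{Loc}_\epsilon$ consists of all post-processings of such transcripts.*

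Public coins are nodes whose probabilities ignore the record. Private memory adds nothing, since a user can resample it given her record and the current node. A protocol is *non-interactive* if, after public coins, each user sends one message that depends only on those coins and her record.

The probability of passing through a node $v$ has the form $\prod_i x_{v,i}(D_i)$. Under a product prior $Q=Q_1\otimes\dots\otimes Q_n$, the posterior at $v$ is therefore a product. Its $i$th factor has a density $p_{v,i}\propto x_{v,i}$ with respect to $Q_i$, and each step changes at most one factor. We ignore nodes of probability zero. With $\mathrm{KL}_i(v)=E_{Q_i}[p_{v,i}\ln p_{v,i}]$, the mutual information is
$$I(D;\Pi)=\sum_i E\,\mathrm{KL}_i(\Pi).\tag{1}$$

## 3 The Local Privacy Cone

Let $K_\epsilon$ be the cone of nonnegative functions $f$ on $\mathcal T$ with $\max f\le u\min f$. Each nonzero member is a multiple of a point in the cube $[1,u]^{\mathcal T}$, so $K_\epsilon$ is generated by $\{1,u\}^{\mathcal T}$.

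**Definition 3.1** (Local Privacy Cone). *A generator is a vector $D\mapsto\prod_if_i(D_i)$ with every $f_i\in\{1,u\}^{\mathcal T}$. Let $C_\epsilon$ be the cone of nonnegative combinations of generators, and let $\mathfrak{Con}_\epsilon$ be its conic definition. An algorithm is simple if it has finitely many rows, each a positive multiple of a generator.*

The next lemma shows that $\mathfrak{Con}_\epsilon$ is the only conic approximation we need to consider.

**Lemma 3.2.**

*(a) In an $\epsilon$-local protocol, every $x_{v,i}$ lies in $K_\epsilon$. Hence $\mathfrak{Loc}_\epsilon\subseteq\mathfrak{Con}_\epsilon$.*

*(b) Every algorithm in $\mathfrak{Con}_\epsilon$ is a post-processing of a simple one.*

*(c) Let $\mathfrak{Priv}$ be conic. Suppose $\mathrm{opt}_\mu(\mathfrak{Priv})>0$ for every normalized branching $\mu$ with $\mathrm{opt}_\mu(\mathfrak{Loc}_\epsilon)>0$. Then $\mathfrak{Con}_\epsilon\subseteq\mathfrak{Priv}$.*

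*Proof:* (a) The probability of passing through $v$ is a sum of leaf probabilities. It therefore changes by a factor of at most $u$ when one record changes, so $x_{v,i}\in K_\epsilon$. The rows of the transcript lie in $C_\epsilon$. This cone is finitely generated and hence closed, so post-processing keeps rows inside it.

(b) Write row $\omega$ as $\sum_Fc_{\omega,F}F$ over generators $F$, and put $c_F=\sum_\omega c_{\omega,F}$. The nonzero vectors $c_FF$ are the rows of a simple algorithm. Given its output $F$, return $\omega$ with probability $c_{\omega,F}/c_F$.

(c) Suppose the cone of $\mathfrak{Priv}$ omits a generator $F$. Choose a linear functional $\ell$ that is nonpositive on this cone and positive at $F$. Then $g=\max(\ell,0)$ defines a normalized branching measure that vanishes on $\mathfrak{Priv}$. If each user applies randomized response to the bit $[f_i(D_i)=u]$, one row of the transcript is $F/(1+u)^n$. So this measure has a positive local optimum, a contradiction. □

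We also need the capacity of one user, which appears in [11]. Put $\kappa=\epsilon/(1-e^{-\epsilon})\in(1,u)$ and $c(\epsilon)=\kappa-1-\ln\kappa$. For $q\in[0,1]$, let
$$Z_q=1+q(u-1),\qquad q'=qu/Z_q.$$

**Lemma 3.3.** *The maximum of $\epsilon q'-\ln Z_q$ is $c(\epsilon)$, attained at $q_\epsilon=(\kappa-1)/(u-1)$. If $p\in K_\epsilon$ has mean $1$ under some distribution on $\mathcal T$, then $E[p\ln p]\le c(\epsilon)$. Moreover, $c(\epsilon)\le\epsilon\tau$.*

*Proof:* We have $\epsilon q'-\ln Z_q=\kappa(1-1/Z_q)-\ln Z_q$, which is largest at $Z_q=\kappa$.

By convexity, $E[p\ln p]$ does not decrease if we replace $p$ by a mean-one variable taking only the values $\min p$ and $u\min p$. If the larger value has probability $q$, the result is $\epsilon q'-\ln Z_q$.

Finally, $\ln Z_q\ge\epsilon q$ by concavity. Adding $q'\le uq$ and $1-q\le u(1-q')$ gives $q'-q\le\tau$. Hence $c(\epsilon)\le\epsilon\tau$. □

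## 4 Outputs That Protocols Cannot Find

Our conic algorithm is an exponential mechanism [12] whose normalizing constant does not depend on the data. Its scores come from a random table with far more outputs than records. The weights of the outputs can then be adjusted to make the normalizing constant exactly constant. At the same time, a posterior that carries little information can favor only a few outputs.

**Definition 4.1** (Spread). *A map $b:[N]\times[T]\to\{0,1\}$ is $(q,s,\delta)$-spread if the following holds for every $S\subseteq[N]$ with $|S|\le s$. For uniform $t\in[T]$, each value of $(b(\omega,t))_{\omega\in S}$ has between $1-\delta$ and $1+\delta$ times its probability under independent Bernoulli($q$) bits.*

The weights below form a positive cubature rule on a random sample. Such rules are studied in [13]; we include a direct proof.

**Lemma 4.2.** *Let $s\ge1$ be an integer, let $q,\delta\in(0,1)$, and put $Y=\delta^{-1}\min(q,1-q)^{-ns}$. There exist integers $T\le Y^{O(1)}$ and $N$, maps $b_1,\dots,b_n:[N]\times[T]\to\{0,1\}$, and a distribution $w$ on $[N]$ with the following properties.*

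*(a) For $|S|\le s$ and uniform $t$, each value of the array $(b_i(\omega,t))_{i\in[n],\,\omega\in S}$ has between $1-\delta$ and $1+\delta$ times its probability under independent Bernoulli($q$) bits. In particular, each $b_i$ is $(q,s,\delta)$-spread.*

*(b) For $\omega\sim w$, the bits $b_i(\omega,t)$ indexed by any $2n$ or fewer distinct pairs $(i,t)$ are exactly independent Bernoulli($q$).*

*Proof:* Take $T=\lceil Y^C\rceil$ for a large absolute constant $C$, and $N=T^{5n}$. Draw all bits independently from Bernoulli($q$). By Hoeffding's inequality, (a) fails with probability at most
$$2(N+1)^s2^{ns}e^{-2T/Y^2}.$$

For each $J\subseteq[n]\times[T]$ with $|J|\le2n$, define
$$\chi_J(\omega)=\prod_{(i,t)\in J}\frac{b_i(\omega,t)-q}{\sqrt{q(1-q)}}.$$
There are $d\le(2nT)^{2n}$ such sets, and $|\chi_J|\le Y$. Let $\chi(\omega)\in\mathbb R^d$ collect these values. The matrix $G=N^{-1}\sum_\omega\chi(\omega)\chi(\omega)^\top$ has expectation $\mathrm{Id}$. The probability that some entry of $G-\mathrm{Id}$ exceeds $1/(4Yd)$ in absolute value is at most
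$$2d^2e^{-N/(32Y^6d^2)}.$$
Since $Y\ge2^{ns}$, both failure probabilities are below $1/4$ when $C$ is large. Fix a table for which neither failure occurs.

The operator norm of $G-\mathrm{Id}$ on $\ell_1$ is at most $1/(4Y)$. So $z=G^{-1}e_\emptyset$ exists and $\|z-e_\emptyset\|_1\le1/(3Y)$. Put
$$w_\omega=\langle z,\chi(\omega)\rangle/N\ge 2/(3N).$$
Then $\sum_\omega w_\omega\chi(\omega)=Gz=e_\emptyset$. Thus $w$ is a distribution under which every $\chi_J$ with $J\ne\emptyset$ has mean zero. This is (b). □

Given such a table, let $\mathcal T=[T]$ and define
$$P(\mathfrak M_0(D)=\omega)=w_\omega\prod_{i=1}^n\frac{u^{b_i(\omega,D_i)}}{Z_q}.\tag{2}$$
By (b), these probabilities add up to $1$ for every $D$. Hence $\mathfrak M_0$ is a simple algorithm in $\mathfrak{Con}_\epsilon$. Also by (b), for every $D$ and $\omega\sim\mathfrak M_0(D)$, the bits $b_i(\omega,D_i)$ are independent Bernoulli($q'$). The output is thus biased toward all $n$ records at once.

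A protocol can move only one user's posterior at a time. The next lemma turns this into a bound. In it, $D$ is uniform on $[T]^n$, each $b_i$ is $(q,s,\delta)$-spread, and $\delta\le\eta\le1$. Write
$$r_i(\omega,v)=P(b_i(\omega,D_i)=1\mid v).$$
Call user $i$ *raised* for $\omega$ at $v$ if $r_i(\omega,v)>(1+\eta)q$.

**Lemma 4.3.** *Fix a protocol, a number $\beta>0$, and payoffs $\psi_\omega:\mathbb I\to\mathbb R$ for $\omega\in[N]$. Suppose that $\Psi_\omega(v)=E[\psi_\omega(D)\mid v]$ always lies in $[0,1]$, and that for every $i$,*
$$\Psi_\omega(v)\le\beta\max\{q,r_i(\omega,v)\}\quad\text{whenever no user other than $i$ is raised for $\omega$ at $v$.}\tag{3}$$
*Suppose also that one of the following holds:*

*(i) $s\ge1/(q\beta)$;*

*(ii) $\mathrm{KL}_i\le\Lambda$ at every leaf for every $i$, and $s\ge12(\Lambda+\delta)/(q\eta^2)$.*

*Then*
$$E\max_\omega\Psi_\omega(\Pi)\le2\beta\Big(q+\frac{6\,(I(D;\Pi)+n\delta)}{\eta^2}\Big).$$

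*Proof:* We charge outputs to users, bound the charges by information, and then add up.

**Step 1:** Nobody is raised at the root. Say that $\omega$ is *triggered* at the first node on the path at which somebody is raised for $\omega$. Exactly one user is raised there, and we charge $\omega$ to her.

In case (i), let $S_i$ contain the first $s$ outputs charged to user $i$, or all of them if there are fewer, with ties broken by index. In case (ii), let $S_i$ contain all outputs charged to her. Put
$$H_i=E\sum_{\omega\in S_i}b_i(\omega,D_i).$$
Whether $\omega\in S_i$ is decided at its trigger node. Conditioning on that node and using (3) gives
$$H_i\ge(1+\eta)q\,E|S_i|,\qquad E\sum_{\omega\in S_i}\Psi_\omega(\Pi)\le\beta H_i.\tag{4}$$

**Step 2:** For a fixed $S$ with $|S|\le s$ and uniform $t$, spreadness gives
$$E\,(1+\eta)^{\sum_{\omega\in S}b_i(\omega,t)}\le(1+\delta)(1+\eta q)^{|S|}\le e^{\delta+\eta q|S|}.$$
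The variational inequality $E_\nu X\le\mathrm{KL}(\nu\|\nu_0)+\ln E_{\nu_0}e^X$ then shows that, at every leaf $v$,
$$\ln(1+\eta)\sum_{\omega\in S}r_i(\omega,v)\le\mathrm{KL}_i(v)+\delta+\eta q|S|.\tag{5}$$

In case (i), apply (5) to $S_i$, average over leaves, and use (4). This gives
$$\Big(\ln(1+\eta)-\frac{\eta}{1+\eta}\Big)H_i\le E\,\mathrm{KL}_i(\Pi)+\delta.$$
The coefficient on the left equals $\int_0^\eta z(1+z)^{-2}dz$. Its ratio to $\eta^2$ decreases with $\eta$ and exceeds $1/6$ at $\eta=1$. By (1),
$$\sum_iH_i\le H:=6(I(D;\Pi)+n\delta)/\eta^2.$$

In case (ii), split $S_i$ into at most $1+|S_i|/s$ blocks of size at most $s$, and add up (5) over the blocks. The extra term on the right is at most $(\Lambda+\delta)|S_i|/s\le q\eta^2|S_i|/12$. By (4), its expectation is at most $\eta^2H_i/12$. Hence $\sum_iH_i\le2H$.

**Step 3:** An output that is never triggered has $\Psi_\omega(\Pi)\le2\beta q$. By (4), outputs in the lists $S_i$ contribute at most $\beta\sum_iH_i$ in expectation. This finishes case (ii).

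In case (i), a triggered output can be missing from the lists only if some list has $s$ elements. This has probability at most $\sum_iE|S_i|/s\le H/(qs)\le\beta H$. Since $\Psi_\omega\le1$, the total is again at most $2\beta q+2\beta H$. □

## 5 Utility and the Conic Relaxation

We can now compare the two optima at the same $n$ and $\epsilon$.

**Theorem 5.1.** *Let $n\ge2$ and $\epsilon>0$.*

*(a) For every finite $\mathcal T$ and every normalized branching measure $\mu$,*
$$\mathrm{opt}_\mu(\mathfrak{Con}_\epsilon)\le(1+e^\epsilon)^{n-1}\,\mathrm{opt}_\mu(\mathfrak{Loc}_\epsilon).$$

*(b) There are a finite $\mathcal T$ and a normalized branching measure $\mu$ with*
$$\mathrm{opt}_\mu(\mathfrak{Con}_\epsilon)\ge\frac13,\qquad\mathrm{opt}_\mu(\mathfrak{Loc}_\epsilon)\le\frac{300(\epsilon+3)n^4}{(1+e^\epsilon)^{n-1}}.$$
*For fixed $\epsilon$, records of $O(n^4\log n)$ bits suffice.*

*Proof:* Step 1 proves (a). The remaining steps prove (b).

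**Step 1:** By Lemma 3.2(b), it is enough to consider a simple $\mathfrak M$, with row $\omega$ proportional to $\prod_if_{\omega,i}(D_i)$. Fix a record $t_0$. User 1 announces $\omega\sim\mathfrak M(D_1,t_0,\dots,t_0)$. Each other user then says "yes" with probability
$$\frac{f_{\omega,i}(D_i)}{(1+u)f_{\omega,i}(t_0)}.$$
As her record varies, this probability stays in $\{\frac1{1+u},\frac u{1+u}\}$ or in $\{\frac1{u(1+u)},\frac1{1+u}\}$. In both cases the probabilities of "yes" and "no" each vary by a factor of at most $u$. So the protocol is $\epsilon$-local.

The transcript consisting of $\omega$ and only yeses has row $(1+u)^{-(n-1)}P(\mathfrak M(\cdot)=\omega)$. Since $g\ge0$, this proves (a).

**Step 2:** Apply Lemma 4.2 with
$$q=\frac1{2nu},\qquad\eta=\frac{\tau}{2n},\qquad\delta=\frac{\tau^2}{6n},\qquad s=\Big\lceil\frac{12(\epsilon\tau+\delta)}{q\eta^2}\Big\rceil.$$
For fixed $\epsilon$ we have $s=O(n^3)$, so $\log T=O(n^4\log n)$.

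Let $q_{\omega,i}$ be the fraction of records $t$ with $b_i(\omega,t)=1$. Then $(1-\delta)q\le q_{\omega,i}\le1/2$. For $x\in\mathbb R^{\mathcal T}$, let $x^1$ and $x^0$ be its averages over the records with $b_i(\omega,t)=1$ and $b_i(\omega,t)=0$. Define
$$\varphi_{\omega,i}(x)=\frac{ux^1-x^0}{u^2-1}.$$
This functional is nonnegative on $K_\epsilon$. It equals $1/(1+u)$ at $\vec1$ and equals $1$ at the function $t\mapsto u^{b_i(\omega,t)}$.

Let $\ell_\omega=\bigotimes_i\varphi_{\omega,i}$, a linear functional on $\mathbb R^{\mathbb I}$. Writing $\bar x$ for the average entry of $x$, set
$$g(x)=\max\Big\{0,\ \max_\omega\ell_\omega(x)-(1+u)^{-n}\bar x\Big\}.$$
This is a maximum of linear functionals with $g\ge0$ and $g(\vec1)=0$. It therefore defines a normalized branching measure $\mu$. Evaluating $\ell_\omega$ on row $\omega$ of (2) gives
$$\mu(\mathfrak M_0)\ge Z_q^{-n}-(1+u)^{-n}\ge e^{-1/2}-\tfrac14>\tfrac13.$$

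**Step 3:** Fix an $\epsilon$-local protocol and let $D$ be uniform. Define $\psi_\omega$ by $\ell_\omega(x)=E[\psi_\omega(D)x(D)]$. Then
$$\Psi_\omega(v)=\prod_i\varphi_{\omega,i}(p_{v,i})\ge0,$$
and the utility of the transcript is at most $E\max_\omega\Psi_\omega(\Pi)$.

Consider one factor, with $p=p_{v,i}\in K_\epsilon$. We have $p^1=r_i(\omega,v)/q_{\omega,i}\le u$ and $p^0\ge p^1/u$. Hence
$$\varphi_{\omega,i}(p)\le\frac{p^1}{u}\le\min\Big\{1,\ \frac{2n\,r_i(\omega,v)}{1-\delta}\Big\}.$$
In particular $\Psi_\omega\le1$.

Suppose user $i$ is not raised. Since $\delta\le\eta/3$, we get $p^1\le(1+\eta)/(1-\delta)\le1+2\eta$. Since $p$ has mean $1$ and $q_{\omega,i}\le1/2$, we also get $p^0\ge1-2\eta$. Therefore
$$\varphi_{\omega,i}(p)\le\frac{1+2\eta/\tau}{1+u}=\frac{1+1/n}{1+u}.$$
Using $(1+1/n)^{n-1}\le e$ and $\delta\le1/12$, we see that (3) holds with $\beta=6n(1+u)^{-(n-1)}$.

**Step 4:** By Lemma 3.3, condition (ii) of Lemma 4.3 holds with $\Lambda=\epsilon\tau$, and $I(D;\Pi)\le n\epsilon\tau$. Also $\epsilon/\tau=\epsilon+2\epsilon/(u-1)\le\epsilon+2$. Thus
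$$\frac{I(D;\Pi)+n\delta}{\eta^2}\le4n^3(\epsilon+2.1).$$
Lemma 4.3 bounds the utility by $48\beta n^3(\epsilon+3)=288(\epsilon+3)n^4(1+u)^{-(n-1)}$. □

The structure theorems of [1] apply to $\mathfrak{Con}_\epsilon$ and give an optimal algorithm with linearly independent boundary rows. Theorem 5.1 shows that this algorithm can be exponentially better than every protocol, however small $\epsilon$ is. Changing the cone does not help, by Lemma 3.2(c).

**Corollary 5.2.** *On the domain of Theorem 5.1(b), every conic definition does one of two things. Either it has optimum zero for a normalized branching measure whose local optimum is positive, or it exceeds the local optimum of some such measure by a factor of at least $(1+e^\epsilon)^{n-1}/(900(\epsilon+3)n^4)$.*

## 6 Privacy/Utility Tradeoff

Section 5 keeps privacy fixed and uses a utility measure tailored to the cone. We now use an ordinary success probability and ask how much privacy a protocol must give up to catch up.

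The upper bounds use rejection sampling from public coins, a standard tool in the local model [14]. Let $R$ be a distribution, let $L\ge0$ satisfy $E_RL=1$, and let $B\ge1$. Draw $\omega_1,\dots,\omega_k$ independently from $R$ and accept each with probability $\min\{1,L(\omega_j)/B\}$. Output the first accepted candidate, or a default value if there is none.

**Lemma 6.1.** *The output is within total variation distance $P_{\omega\sim LR}(L>B)+e^{-k/B}$ of the distribution $LR$.*

*Proof:* Each trial accepts with probability at most $1/B$. So $\omega$ is output with probability at least
$$\frac{R(\omega)\min\{L(\omega),B\}}{B}\sum_{j<k}(1-1/B)^j\ \ge\ R(\omega)\min\{L(\omega),B\}\,(1-e^{-k/B}).$$
Sum this over the $\omega$ with $L(\omega)\le B$. □

**Theorem 6.2.** *Let $n\ge2$ and $\epsilon,\lambda>0$. Put $B_\pm=\exp(nc(\epsilon)\pm\lambda\epsilon\sqrt n)$.*

*(a) Let $\mathcal T$ be finite, let $Q$ be a product prior, and let $\mathfrak M\in\mathfrak{Con}_\epsilon$. There is a non-interactive $\epsilon'$-local protocol with $\epsilon'\le4B_+\ln n$ whose output is within total variation distance $e^{-2\lambda^2}+2/n$ of $\mathfrak M(D)$, on average over $D\sim Q$.*

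*(b) There are a finite $\mathcal T$ and a set of correct outputs for each dataset such that some algorithm in $\mathfrak{Con}_\epsilon$ is correct with probability at least $1-e^{-2\lambda^2}$ on every dataset. For uniform $D$, every protocol is correct with probability at most*
$$\frac{33n^2\,(I(D;\Pi)+1)}{q_\epsilon B_-}.$$

*Proof:* (a) We may assume $\mathfrak M$ is simple. Let $R$ be its output distribution under $Q$. Write
$$P(\mathfrak M(D)=\omega)=R(\omega)L(\omega,D),\qquad L(\omega,D)=\prod_ih_{\omega,i}(D_i),$$
where each $h_{\omega,i}\in K_\epsilon$ has $Q_i$-mean $1$ and takes at most two values.

Given the output $\omega$, the records are independent with densities $h_{\omega,i}$. Each $\ln h_{\omega,i}(D_i)$ has range at most $\epsilon$ and, by Lemma 3.3, mean at most $c(\epsilon)$. Hoeffding's inequality gives $P(L>B_+)\le e^{-2\lambda^2}$.

Draw $k=\lceil B_+\ln n\rceil$ public candidates from $R$. Each user sends the $k$ bits that determine her values $h_{\omega_j,i}(D_i)$. With probability $1/n^2$ she instead sends $k$ uniform bits. Every message then has probability at least $2^{-k}/n^2$, so
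$$\epsilon'\le k\ln2+2\ln n\le4B_+\ln n.$$
Except with probability $1/n$, nobody sends the uniform bits. Apply Lemma 6.1 with $B=B_+$ and average over $D$.

(b) Take $q=q_\epsilon$, $\eta=1/n$, $\delta=1/(2n)$, $\beta=e/(qB_-)$ and $s=\lceil1/(q\beta)\rceil$. Use the table of Lemma 4.2. Call $\omega$ correct for $D$ if
$$\sum_ib_i(\omega,D_i)\ge nq'-\lambda\sqrt n.\tag{6}$$
Under $\mathfrak M_0$ these bits are independent Bernoulli($q'$). So $\mathfrak M_0$ is correct with probability at least $1-e^{-2\lambda^2}$.

For independent Bernoulli($q$) bits, Markov's inequality applied to $u^{\sum_ib_i}$ bounds the probability of (6) by
$$Z_q^n\,u^{-nq'+\lambda\sqrt n}=1/B_-,$$
where the equality is Lemma 3.3.

Let $\psi_\omega$ be the indicator that $\omega$ is correct. At a node $v$, the bits are independent with means $r_i=r_i(\omega,v)$. Since (6) is an increasing event, replacing each $r_i$ by $\max\{q,r_i\}$ can only make it more likely. Comparing the resulting product measure with independent Bernoulli($q$) bits gives
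$$\Psi_\omega(v)\le\frac1{B_-}\prod_i\max\{1,r_i/q\}.$$
Hence (3) holds. Case (i) of Lemma 4.3 bounds the success probability by $12\beta n^2(I(D;\Pi)+1)$, and $12e<33$. □

An $\epsilon'$-local protocol has $I(D;\Pi)\le n\epsilon'$. Fixing $\epsilon$ and taking $\lambda=\sqrt{\ln n}$ therefore places the threshold at
$$\ln\epsilon'=nc(\epsilon)\pm O(\sqrt{n\log n}).$$
Above it, one round reproduces any conic algorithm. Below it, unlimited interaction fails on our example. Part (b) uses only mutual information, so it applies to any privacy notion that bounds this quantity. Exponentially long records are unavoidable in (b), because $I(D;\Pi)\le n\ln|\mathcal T|$.

## 7 Utility and Sample Size

Finally, suppose records are drawn independently from an unknown population $\mathcal P$, and a protocol may recruit more users. The populations in our example are supported on two records, following the reduction from two-party problems in [7].

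**Theorem 7.1.** *Let $n\ge2$ and $0<\epsilon\le1$.*

*(a) Let $\mathcal T$ be finite, let $\mathfrak M\in\mathfrak{Con}_\epsilon$ have $n$ users, and let $0<\xi<1$. There is a non-interactive $\epsilon$-local protocol with $m\le e^{\epsilon^2n}\,\mathrm{poly}(n/\xi)$ users such that, for every $\mathcal P$, its output on $m$ samples is within total variation distance $\xi$ of the output of $\mathfrak M$ on $n$ samples.*

*(b) Let $\theta=e^{-n\tau^2/32}\le e^{-\epsilon^2n/150}$. There is a finite family of populations, each with a set of correct outputs, such that some algorithm in $\mathfrak{Con}_\epsilon$ is correct with probability at least $1-2\theta$ from $n$ samples of any of them. Every $\epsilon'$-local protocol with $m$ users is correct with probability at most $28\theta(m\epsilon'+1)$ on some population in the family.*

*Proof:* (a) Assume $\mathfrak M$ is simple and fix a record $t_0$. Let $R$ be the law of $\mathfrak M(t_0,\dots,t_0)$. Put
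$$h_{\omega,i}=f_{\omega,i}/f_{\omega,i}(t_0),\qquad\bar h_{\omega,i}=E_{\mathcal P}h_{\omega,i}\in[1/u,u].$$
On $n$ samples the output has law $LR$, where $L=\prod_i\bar h_{\omega,i}$.

For any $J\subseteq[n]$, giving samples to the users in $J$ and $t_0$ to the others shows that $E_R\prod_{i\in J}\bar h_{\omega,i}=1$. On $[1/u,u]$ we have $z^2\le(u+1/u)z-1$. Multiplying these bounds and expanding gives
$$E_RL^2\le(u+1/u-1)^n\le e^{\epsilon^2n}.$$
Take $B=4e^{\epsilon^2n}/\xi$ and $k=\lceil B\ln(4/\xi)\rceil$. By Markov's inequality and Lemma 6.1, rejection sampling with exact values of $L$ has error at most $\xi/2$.

It remains to estimate the $kn$ numbers $\bar h_{\omega_j,i}$. Each has the form $1+(u^{\pm1}-1)\mathcal P(E)$ for a known set $E$. Its logarithm is $4\tau$-Lipschitz in $\mathcal P(E)$, since $u-1\le4\tau$.

Put $\zeta=\xi B/(12k)$. For each number, let $\lceil8n^2\zeta^{-2}\ln(8kn/\xi)\rceil$ fresh users apply randomized response to membership in $E$, and clip the estimate of $\mathcal P(E)$ to $[0,1]$. By Hoeffding's inequality, except with probability $\xi/4$, every logarithm is estimated within $\zeta/n$. Every $L(\omega_j)$ is then estimated within a factor $e^\zeta$.

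Run the exact and estimated acceptance tests with the same uniform random numbers. The probability that the estimates are accurate and some test differs is at most
$$k(e^\zeta-e^{-\zeta})E_RL/B\le3\zeta k/B=\xi/4.$$
The total error is at most $\xi$, and the number of users is $e^{\epsilon^2n}\,\mathrm{poly}(n/\xi)$.

(b) Let $\theta_0$ be the probability that $n$ fair bits have sum at least $n(1/2+\tau/8)$. By Hoeffding's inequality, $0<\theta_0\le\theta$. Use Lemma 4.2 with $q=\delta=1/2$ and $s=\lceil1/(2\theta_0^2)\rceil$, and define
$$A(t)=\Big\{\omega:\sum_ib_i(\omega,t)\ge n(1/2+\tau/8)\Big\}.$$
For $x,y\in[T]$, the population $\mathcal P_{x,y}$ gives each user $x$ or $y$ according to a fair coin. Its correct outputs are $A(x)\cap A(y)$.

On samples from $\mathcal P_{x,y}$, algorithm $\mathfrak M_0$ outputs $\omega$ with probability
$$w_\omega\prod_i\big(1+\tau(b_i(\omega,x)+b_i(\omega,y)-1)\big).$$
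By Lemma 4.2(b), the bits $b_i(\omega,x)$ are independent under this law. Their mean is $1/2+\tau/4$ if $x\ne y$, and $1/2+\tau/2$ if $x=y$. Hence $\omega\notin A(x)$ with probability at most $\theta$, and the same holds for $y$.

For the lower bound, draw $x$ and $y$ independently and uniformly. Condition on the coins that assign them to the $m$ users, and merge the users on each side. This gives a two-user protocol on $(x,y)$. If the sides have $m_1$ and $m_2$ members, their posterior densities are at most $e^{m_1\epsilon'}$ and $e^{m_2\epsilon'}$. So $I(x,y;\Pi)\le m\epsilon'$.

By Lemma 4.2(a), the map $(\omega,t)\mapsto[\omega\in A(t)]$ is $(\theta_0,s,1/2)$-spread. Use it for both users in Lemma 4.3, with $\eta=1$ and with $\psi_\omega$ the indicator of correctness. Then $\Psi_\omega=r_1r_2$, so (3) holds with $\beta=2\theta_0$, and so does condition (i). The success probability is at most
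$$4\theta_0\big(\theta_0+6(m\epsilon'+1)\big)\le28\theta(m\epsilon'+1).$$
This bounds the average over the family, and hence the success probability on some member of it. □

We leave open the polynomial factor in Theorem 5.1, the exact exponent in Theorem 7.1, and the threshold of Theorem 6.2 for correlated records.
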